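# A Multiplier-Free Proof of the Explicit Safety Filter for Barrier Constraints with Repeated Directions

Claude

*Autonomous unpublished manuscript*

**Abstract—** Safety filters built from control barrier functions (CBFs) usually require solving a quadratic program (QP). Mousavi, Cohen, Mestres, and Ames studied filters whose constraints act through linearly independent, possibly repeated, input directions. When the actuator limits are bounds along the same directions, they proved that the QP reduces to one over a box. They also proved that componentwise saturation solves it for all boxes and nominal inputs exactly when a weighted Gram matrix of the directions is diagonal. We prove this theorem in full by expanding a square twice, without multipliers, derivatives, or optimality conditions. The underlying feasibility theorem is included, so the account is self-contained. Under the same assumptions, the argument also determines when saturation is exact for all nominal inputs at one given feasible state.

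## I. Introduction

A safety filter replaces a nominal input by the nearest input that satisfies a list of CBF or high-order CBF (HOCBF) inequalities [1], [2]. When there are several inequalities, one must decide whether they can hold together, and one would like a formula for the nearest input. The first question has been approached through control sharing [3], sampling [4], and vertex tests [5].

Mousavi, Cohen, Mestres, and Ames [6] treat both questions for constraints that form parallel families with independent directions. Their Theorem 2 characterizes feasibility. Their Theorem 6, which we take as the main result, gives the optimizer under aligned actuator limits and identifies the weights for which it is a saturation. Its proof solves an inner equality-constrained problem through the Karush–Kuhn–Tucker (KKT) conditions. It then obtains the converse from first-order optimality on a test box.

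Related sufficient conditions for closed-form filters also rest on the KKT conditions. This is the case for square systems with a decoupling weight [7], [8], and for orthogonal constraint normals [9]. In anti-windup design, Soroush and Valluri [10] showed earlier that optimal directionality compensation reduces to clipping when the decoupling matrix is diagonal. We know of no proof of the full theorem other than the one in [6].

This note verifies the optimizers directly, by displaying the cost as a constant plus nonnegative terms. Both ingredients are classical. One is the Pythagorean argument for minimum-norm problems [11, Ch. 3]. The other is that a nondiagonally scaled step followed by clipping can displace an optimal point, an observation familiar from projected Newton methods [12]. For independent directions and aligned actuator limits, the contributions are:

- We prove all of [6, Thm. 6] from one algebraic identity. The original proof is already short, so the saving lies in what the proof depends on: the inner optimization problem and both appeals to optimality conditions disappear.
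- We obtain a necessary and sufficient condition for saturation to be exact, for all nominal inputs, at a single feasible state. The converse in [6] ranges over all boxes, including boxes that no state produces.

We also prove [6, Thm. 2], using the substitution of [6] arranged as one set identity. The results of [6] on regional certificates, gain selection, persistent feasibility, and quadratic barriers are not revisited.

## II. Problem Formulation

**Notation.** Inequalities, maxima, and minima of vectors are taken entrywise, and $e_j$ is the $j$th coordinate vector. A *box* is a set $[a,b]:=\{z\in\mathbb R^q:a\le z\le b\}$, with $a_j\in\mathbb R\cup\{-\infty\}$ and $b_j\in\mathbb R\cup\{+\infty\}$. It is nonempty exactly when $a\le b$, and we then set $\operatorname{sat}_{[a,b]}(z):=\min\{\max\{z,a\},b\}$. For symmetric $P\succ0$, we write $\|\xi\|_P^2:=\xi^\top P\xi$.

Let $\dot x=Ax+Bu$, where $x\in\mathbb R^n$ and $u$ lies in a nonempty polyhedron $\mathcal U\subseteq\mathbb R^m$, possibly all of $\mathbb R^m$. The safety functions $h_i(x)=a_i^\top x-b_i$, $i=1,\dots,p$, have relative degrees $r_i\ge1$. Given gains $\alpha_{i,k}>0$, set $\psi_{i,0}=h_i$ and $\psi_{i,k}=\dot\psi_{i,k-1}+\alpha_{i,k}\psi_{i,k-1}$. The input first appears at $k=r_i$, and the HOCBF constraints $\psi_{i,r_i}\ge0$ read

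$$
\ell_i^\top u+\beta_i(x)\ge0,\qquad i=1,\dots,p, \tag{1}
$$

where $\ell_i^\top=a_i^\top A^{r_i-1}B\neq0$ and $\beta_i$ is affine.

Let $\mathcal F(x)$ be the set of $u\in\mathcal U$ satisfying (1), and let $\mathcal X_{\rm feas}:=\{x:\mathcal F(x)\ne\emptyset\}$. For a nominal input $u_d$ and a symmetric weight $G\succ0$, the safety filter is

$$
u^\star=\operatorname*{arg\,min}_{u\in\mathcal F(x)}\ \tfrac12\|u-u_d\|_G^2. \tag{2}
$$

Throughout, the constraints form *parallel families with independent directions*. That is, nonempty sets $T_1,\dots,T_q$ partition $\{1,\dots,p\}$, and

$$
\ell_i=c_iv_j,\quad c_i\neq0,\qquad i\in T_j, \tag{3}
$$

with $v_1,\dots,v_q$ linearly independent. The matrix $S:=[\,v_1\ \cdots\ v_q\,]^\top$ therefore maps $\mathbb R^m$ onto $\mathbb R^q$.

**Problem 1.** Under (3), decide when (2) is feasible. For actuator limits aligned with the $v_j$, express its optimizer through the $q$ coordinates $Su$, and determine when saturating these coordinates is optimal.

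**Example 1.** Let $\dot x=u$ with $\mathcal U=\mathbb R^2$. Impose $0\le x_1\le1$ and $|x_1+x_2|\le1$ through four affine barriers with unit gains. Then (1) becomes

$$
-x_1\le u_1\le1-x_1,\qquad -1-x_1-x_2\le u_1+u_2\le1-x_1-x_2 .
$$

There are two families, with $v_1=[\,1\ \ 0\,]^\top$ and $v_2=[\,1\ \ 1\,]^\top$.

## III. Feasibility Along Repeated Directions

We begin by rewriting (1) as a box constraint on $Su$. Set $\nu_i(x):=-\beta_i(x)/c_i$ and

$$
\underline s_j(x):=\max_{i\in T_j,\ c_i>0}\nu_i(x),\qquad
\overline s_j(x):=\min_{i\in T_j,\ c_i<0}\nu_i(x),
$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Let $\mathcal Z_{\mathcal U}:=S\,\mathcal U$.

**Theorem 1** (Feasibility [6, Thm. 2]). *Under (3), an input satisfies (1) if and only if $\underline s(x)\le Su\le\overline s(x)$. Moreover, $x\in\mathcal X_{\rm feas}$ is equivalent to:*

*(i) $\underline s(x)\le\overline s(x)$, when $\mathcal U=\mathbb R^m$;*

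*(ii) $[\underline s(x),\overline s(x)]\cap\mathcal Z_{\mathcal U}\neq\emptyset$, for any $\mathcal U$;*

*(iii) $\max\{\underline s(x),\underline z_u\}\le\min\{\overline s(x),\overline z_u\}$, when $\mathcal Z_{\mathcal U}$ is a box $[\underline z_u,\overline z_u]$.*

*Proof.* For $i\in T_j$, the left side of (1) equals $c_i\big((Su)_j-\nu_i(x)\big)$. This gives the first claim, and hence

$$
S\,\mathcal F(x)=[\underline s(x),\overline s(x)]\cap\mathcal Z_{\mathcal U}.
$$

A set is empty exactly when its image is, which proves (ii). In case (i) the right side is $[\underline s,\overline s]$, because $S$ is onto. In case (iii) it is $[\max\{\underline s,\underline z_u\},\min\{\overline s,\overline z_u\}]$. ∎

## IV. The Explicit Filter

We now solve (2) when the actuator limits are aligned with the constraint directions:

$$
\mathcal U=\{u:\underline z_u\le Su\le\overline z_u\}. \tag{4}
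$$

Infinite bounds are allowed. Fix $x\in\mathcal X_{\rm feas}$. By Theorem 1, $\mathcal F(x)=\{u:Su\in\mathcal B\}$ for the nonempty box

$$
\mathcal B=[\underline z,\overline z],\qquad
\underline z:=\max\{\underline s(x),\underline z_u\},\quad
\overline z:=\min\{\overline s(x),\overline z_u\}.
$$

Put $z_d:=Su_d$ and $H:=SG^{-1}S^\top$. Then $H\succ0$ and $H_{jk}=v_j^\top G^{-1}v_k$. Define

$$
z^\star:=\operatorname*{arg\,min}_{z\in\mathcal B}\ \tfrac12\|z-z_d\|_{H^{-1}}^2,
\qquad
\widehat z:=\operatorname{sat}_{\mathcal B}(z_d). \tag{5}
$$

The minimizer exists because the sublevel sets in $\mathcal B$ are compact. It is unique because the midpoint of two distinct minimizers would cost less.

### A. Reduction and Exact Saturation

The only tool needed is the expansion of a square: for symmetric $P\succ0$,

$$
\|\xi+P^{-1}\eta\|_P^2=\|\xi\|_P^2+2\eta^\top\xi+\eta^\top P^{-1}\eta. \tag{6}
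$$

Taking $P=G$ will give the reduction, and taking $P=H^{-1}$ will give the converse.

**Theorem 2** (Explicit filter [6, Thm. 6]). *Assume (3) and (4), and let $x\in\mathcal X_{\rm feas}$.*

*(i) Problem (2) has exactly one optimizer,*

$$
u^\star=u_d+G^{-1}S^\top H^{-1}(z^\star-z_d). \tag{7}
$$

*(ii) In (5), $z^\star=\widehat z$ for all nonempty boxes $\mathcal B$ and all $u_d\in\mathbb R^m$ if and only if $H$ is diagonal, that is, $v_j^\top G^{-1}v_k=0$ for $j\neq k$. In that case (7) holds with $\widehat z$ in place of $z^\star$.*

*Proof.* (i) The inputs with $Su=z$ are exactly the vectors

$$
u=u_d+G^{-1}S^\top H^{-1}(z-z_d)+w,\qquad Sw=0,
$$

since $S$ maps the sum of the first two terms to $z$. Apply (6) with $P=G$, $\xi=w$, and $\eta=S^\top H^{-1}(z-z_d)$. The cross term vanishes because $Sw=0$, leaving

$$
\|u-u_d\|_G^2=\|w\|_G^2+\|z-z_d\|_{H^{-1}}^2. \tag{8}
$$

Feasibility requires only $z\in\mathcal B$. The minimum is therefore attained exactly at $w=0$, $z=z^\star$.

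(ii) If $H$ is diagonal, then $\|z-z_d\|_{H^{-1}}^2=\sum_j(z_j-z_{d,j})^2/H_{jj}$, and $\widehat z$ minimizes every term.

For the converse, fix $j$. Take $\mathcal B=\{z\in[-1,1]^q:z_j\ge0\}$ and $u_d=-G^{-1}v_j$, so that $z_d=-He_j$. By (6) with $P=H^{-1}$, $\xi=z$, and $\eta=e_j$,

$$
\|z-z_d\|_{H^{-1}}^2=\|z\|_{H^{-1}}^2+2z_j+H_{jj}. \tag{9}
$$

As $z_j\ge0$ on $\mathcal B$, this shows $z^\star=0$. So $\widehat z=z^\star$ forces $\operatorname{sat}_{[-1,1]}(-H_{kj})=0$, that is, $H_{kj}=0$, for every $k\neq j$. ∎

The converse has a direct meaning in input space. The vector $-G^{-1}v_j$ is the outward normal, in the metric $G$, of the face $v_j^\top u=0$. A nominal input displaced from that face along this normal is returned by the filter to where it started. The displacement changes coordinate $k$ by $-v_k^\top G^{-1}v_j$, and saturation cannot undo this change if that coordinate started strictly between its bounds.

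**Remark 1.** In [6], the converse assumes that saturation is optimal, applies a necessary optimality condition to find zeros of $H^{-1}$, and passes back to $H$. Here the nominal input is chosen so that the optimizer is visible in (9) for *every* $H$, and the entries of $H$ are read off from $\widehat z$. The test boxes are bounded, so (ii) holds whether or not unbounded boxes are admitted.

**Remark 2.** The proofs fix $x$ and use only (1), (3), and (4). They therefore apply unchanged to a control-affine system at any state where these three relations hold, which recovers the pointwise extensions noted in [6].

### B. Exactness at a Given State

A particular system produces only some boxes, so Theorem 2(ii) leaves open whether a nondiagonal $H$ could suffice for that system. Translating (9) to a face of the actual box settles this.

**Corollary 3** (Fixed state). *Assume (3) and (4). Fix $x\in\mathcal X_{\rm feas}$ with its box $\mathcal B$, and let $D:=\{k:\underline z_k<\overline z_k\}$. Then $z^\star=\widehat z$ for all $u_d\in\mathbb R^m$ if and only if*

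$$
H_{kj}=0\qquad\text{for all }k\in D\text{ and }j\neq k. \tag{10}
$$

*In particular, if $\underline z<\overline z$ at $x$, exactness for all nominal inputs at this one state forces $H$ to be diagonal.*

*Proof.* Suppose saturation is exact, and let $k\in D$ and $j\ne k$. Since $T_j\neq\emptyset$, the $j$th interval of $\mathcal B$ has a finite endpoint. Choose $\zeta\in\mathcal B$ with $\zeta_j$ at this endpoint and $\underline z_k<\zeta_k<\overline z_k$. Choose $\sigma\in\{1,-1\}$ with $\sigma(z_j-\zeta_j)\ge0$ on $\mathcal B$. As $S$ is onto, some $u_d$ gives $z_d=\zeta-\sigma He_j$. By (6),

$$
\|z-z_d\|_{H^{-1}}^2=\|z-\zeta\|_{H^{-1}}^2+2\sigma(z_j-\zeta_j)+H_{jj},
$$

so $z^\star=\zeta$ and hence $\widehat z_k=\zeta_k$. Saturation returns an interior value only when its argument equals that value. Thus $z_{d,k}=\zeta_k$, which means $H_{kj}=0$.

Conversely, (10) gives $H^{-1}e_k=e_k/H_{kk}$ for $k\in D$. The coordinates outside $D$ are constant on $\mathcal B$. There, $\|z-z_d\|_{H^{-1}}^2$ is therefore a constant plus $\sum_{k\in D}(z_k-z_{d,k})^2/H_{kk}$, and $\widehat z$ minimizes it. ∎

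## V. Numerical Example

We return to Example 1 at $x=0$. There $\mathcal B=[0,1]\times[-1,1]$, which is the test box of Theorem 2 for $j=1$. Take $u_d=[\,-1\ \ 0\,]^\top$. Then $z_d=[\,-1\ \ {-1}\,]^\top$ and $\widehat z=[\,0\ \ {-1}\,]^\top$, and the corresponding input is $\widehat u:=S^{-1}\widehat z=[\,0\ \ {-1}\,]^\top$.

For $G=I_2$, we have $H_{12}=1$, and (9) gives $u^\star=0$. Its squared distance from $u_d$ is $1$, against $2$ for $\widehat u$. Saturation is thus feasible but not optimal. Both intervals have positive length at every $x$, so by Corollary 3 some nominal input causes such a failure at every state.

For $G=S^\top S$, the weight used in [7], [8], we have $H=I_2$. The two squared distances are exchanged, and $u^\star=\widehat u$.

## VI. Conclusion

For independent constraint directions and aligned actuator limits, the explicit filter theorem of [6] follows from two expansions of a square. Identity (8) removes the input components that the constraints do not see, and identity (9) exposes each off-diagonal entry of the Gram matrix. Applied on a face of the actual constraint box, the second identity also characterizes exact saturation at each feasible state.
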